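# Restoring Consistency to Autoregressive Conditional Neural Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional neural process (CNP) run autoregressively makes dependent, non-Gaussian predictions, but these need not be the marginals of any stochastic process. We show that consistency can be restored at test time. Suppose that one observation carries bounded information about the underlying function, and that the CNP has excess log-loss at most $\varepsilon^2$ per point on real contexts of size below $\varepsilon^{-2}$. We give a procedure which uses $O(\varepsilon^{-2})$ forward passes and defines an exactly consistent stochastic process. For every $k$, its prediction at $k$ i.i.d. inputs is within $O(k\varepsilon\log^{3/2}(1/\varepsilon))$ of the truth in expected total variation. The procedure samples auxiliary points and stops when the model disagrees with itself. Up to the logarithm, no mixture of the model's predictions does better in the worst case. Without the stopping rule, the error can be of order $\varepsilon^{2/3}$.

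We also study rollouts that are never stopped, and find the exact accuracy on the model's own samples that guarantees a limiting process. For the ideal Gaussian CNP with uniform inputs and Gaussian noise, we prove that smooth samples converge for every prior on a Hölder ball. With skewed noise they can diverge.

## 1 Introduction

Conditional neural processes (CNPs; Garnelo et al., 2018a) are trained by maximum likelihood to predict one output at a time from a context set. Latent and Gaussian neural processes (Garnelo et al., 2018b; Markou et al., 2022) add dependencies between outputs, at the price of approximate training or of Gaussianity. Bruinsma et al. (2023) found that an ordinary CNP often outperforms both when it is run autoregressively (AR), with each sample appended to the context.

The price is *consistency*. The AR prediction for a set of targets changes when the targets are reordered or when others are added, so the model no longer describes a random function. Bruinsma et al. also propose sampling auxiliary points first and then predicting from the enlarged context. They use this to obtain smooth samples and richer marginals, and observe that bias develops when the rollout is too long. Auxiliary sampling does give a consistent process. It is unclear whether that process is accurate, because training never shows the model its own samples.

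In this paper we bound the price of consistency in terms of the training loss. Table 1 summarises the outcome.

| Deployment of a CNP | Consistent | Dependent | Worst-case error on $k\ge2$ random targets |
|---|---|---|---|
| Factorised | ✓ | ✗ | does not vanish with $\varepsilon$ |
| AR on the targets | ✗ | ✓ | of order $\sqrt k\,\varepsilon$ |
| Auxiliary rollout, unchecked | ✓ | ✓ | at least of order $\varepsilon^{2/3}$ |
| Auxiliary rollout, checked (this work) | ✓ | ✓ | $k\varepsilon$, up to logarithms |

*Table 1: Total variation error for a CNP with excess loss $\varepsilon^2$ per point, with bounded information per observation and $k\le1/\varepsilon$.*

Our contributions are as follows.

- We turn any CNP into a consistent process whose error at i.i.d. targets is linear in $\varepsilon$, up to logarithms (Theorem 2.2). The data process needs only finite information per observation. We assume nothing about the architecture or about the model's accuracy on its own samples.
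- We show that this is optimal in both $k$ and $\varepsilon$, up to logarithms, among all procedures that predict independently given auxiliary data (Proposition 2.3).
- We prove that an infinite rollout defines a stochastic process whenever its likelihood depends weakly enough on the order, and deduce a sharp threshold on per-step accuracy (Theorem 2.4 and Corollary 2.5).
- We prove that the smooth samples of the ideal CNP converge for priors on Hölder balls under Gaussian noise, and can diverge under skewed noise (Section 4).

## 2 Consistent Autoregressive Neural Processes

**Setup.** Let $\mathcal X$ and $\mathcal Y$ be Polish spaces, let $\rho$ be the input distribution, and fix a $\sigma$-finite reference measure on $\mathcal Y$. A *prediction* is a conditional density $F(y\mid x)$. We also view it as the density $F(z)$ of a pair $z=(x,y)$ with $x\sim\rho$.

Data are generated by drawing a random prediction $F^*$ and then $Z_1,Z_2,\dots$ i.i.d. from $F^*$. For example, $F^*(\cdot\mid x)$ may be the law of $f(x)$ plus noise, for a random function $f$. Let $P_n$ be the law of $Z_{1:n}$, with density $p_n$ and predictive densities $p(\cdot\mid z_{1:t})$. Let $c$ be an upper bound on the mutual information $I(F^*;Z_1)$. For finite $\mathcal Y$ we may take $c=\log|\mathcal Y|$. For scalar Gaussian noise of variance $\sigma^2$ we may take $c=\frac12\log(1+\sup_x\operatorname{Var}f(x)/\sigma^2)$.

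A *model* is any measurable map from a context $z_{1:t}$ to a prediction $F_t$. Its *rollout* draws $Z_{t+1}\sim F_t$ for $t=0,1,\dots$. The first $n$ points have law $Q_n$ and density $q_n=\prod_{i\le n}F_{i-1}(z_i)$. To condition on an observed context set, prepend it to every context and replace $P$ by the posterior. We write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $\mathrm{TV}\le H\le\sqrt{\mathrm{KL}}$.

**The training loss.** The excess log-loss at context size $t$ is
$$\delta_t=\mathbb E_P\,\mathrm{KL}\big(p(\cdot\mid Z_{1:t})\,\|\,F_t\big).$$
Call an integer *dyadic* if it is one of $1,2,4,\dots$. Let $N$ be dyadic and put $\varepsilon=N^{-1/2}$. Our only assumption on the model is
$$\mathrm{KL}(P_n\|Q_n)=\sum_{t<n}\delta_t\le n\varepsilon^2\qquad\text{for all dyadic }n\le N.\tag{1}$$
This holds if $\delta_t\le\varepsilon^2$ for all $t<N$. It also holds if training draws the context size $t<N$ with probability proportional to $1/(t+1)$ and reaches excess population loss $\varepsilon^2/(1+\log N)$.

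**Consistency through auxiliary data.** An *auxiliary-data procedure* chooses a random context without looking at the targets, computes the model's prediction $\hat F$ there, and outputs
$$\hat p(y_{1:k}\mid x_{1:k})=\mathbb E\prod_{i=1}^k\hat F(y_i\mid x_i).\tag{2}$$
These densities are consistent under permutation and marginalisation, so they define a stochastic process. With $\hat P_k=\mathbb E\hat F^{\otimes k}$, we measure its error by
$$\mathrm{err}_k=\mathrm{TV}(P_k,\hat P_k).$$
This is the total variation error of the joint prediction, averaged over $k$ i.i.d. target inputs.

The obvious context is a rollout of some length $n$. If $n$ is small, the targets remain dependent given the context, and (2) misses this dependence. If $n$ is large, the rollout may leave the data distribution, and (1) says nothing about what follows.

**Checking a rollout.** We let the model decide how much of its rollout to trust. For dyadic $n$, draw an independent uniform permutation $\sigma_n$ of $\{1,\dots,n\}$. Writing $u^+=\max(u,0)$, define
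$$O_n=\log\frac{q_n(Z_1,\dots,Z_n)}{q_n(Z_{\sigma_n(1)},\dots,Z_{\sigma_n(n)})},\qquad S_{k,n}=\frac1k\sum_{i=1}^n\sum_{l=1}^k\log\frac{F_{i-1}(Z_i)}{F_{(i-l)^+}(Z_i)}.$$
The *order score* $O_n$ is the log-likelihood lost by shuffling the rollout. The *staleness score* $S_{k,n}$ is the log-likelihood lost by refreshing the prediction only every $k$ steps. We combine them as
$$W_n=O_n^++\sum_{k\text{ dyadic},\ 2\le k\le n}\frac{S_{k,n}^+}{k}.$$

**Procedure 2.1 (Checked auxiliary rollout).** Let $L=1+\log_2N$ and $\Lambda=2(1+c)L$.

1. Sample a rollout $Z_{1:N}$. A dyadic level $n\le N$ *passes* if $W_n\le\Lambda N/n$.
2. Let $R$ be the largest dyadic $n\le N$ such that all levels up to $n$ pass. Since $W_1=0$, we have $R\ge1$.
3. Draw $T$ uniformly from $\{0,\dots,R-1\}$ and use $\hat F=F_T$ in (2).

One forward pass of a CNP predicts at all inputs, so the staleness scores need no extra passes. A sample takes at most $3N$ forward passes, whatever the number of targets. Our main result is the following.

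**Theorem 2.2 (Consistency from the training loss).** *Suppose that $I(F^*;Z_1)\le c<\infty$ and that the model satisfies (1). Then Procedure 2.1 defines a consistent stochastic process which satisfies, for every $k\ge1$,*
$$\mathrm{err}_k\le250\,k\,\varepsilon\,\sqrt{(1+c)L^3}.$$

The proof is in Appendix A. The idea is that a rollout goes wrong within $n$ steps with probability about $n\varepsilon^2$. An unchecked procedure pays this whole probability. A prefix that passes the checks may still be unlike real data, but its statistics barely change when its length doubles, and its predictions agree with those statistics. A failure at level $n$ therefore costs only about $k/(n\varepsilon)$, and every level contributes about $k\varepsilon$.

The threshold for $W_n$ can be replaced by its $(1-n/N)$-quantile on real data. The proof is unchanged, and $c$ then need not be known.

**Optimality.** We next give three lower bounds.

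**Proposition 2.3 (Lower bounds).** *Let $N$ be dyadic and $\varepsilon=N^{-1/2}$. In each case below there are a data process with $I(F^*;Z_1)\le\frac12$ and a model satisfying (1) for which the bound holds.*

*(a) Any procedure that has access only to the model has $\mathrm{err}_k\ge\frac25\min(1,\sqrt k\,\varepsilon)$, for a given $k$, whether or not it is consistent.*

*(b) Every auxiliary-data procedure has $\mathrm{err}_k\ge\frac1{80}\min(1,k\varepsilon)$ for all $k$. The auxiliary context may have any size and be chosen in any way.*

*(c) If $\hat F=F_T$ for a length $T$ independent of the rollout, then $\mathrm{err}_2\ge\varepsilon^{2/3}/200$.*

The proof is in Appendix B. By (a), consistency costs at most a logarithmic factor for any fixed number of targets. By (b), Procedure 2.1 is minimax among auxiliary-data procedures up to a factor of order $L^{3/2}$. By (c), no tuning of the rollout length can replace the checks.

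**Rollouts of unbounded length.** We now ask when the rollout itself converges to a process. Let $\bar Q_n$ be the average of $Q_n$ over all permutations, and put
$$G_n=\mathrm{KL}(Q_n\|\bar Q_n),\qquad\gamma_n=\sqrt{G_n/n}.$$
The quantity $G_n$ is the *KL gap* of Mortimer et al. (2026). It involves no data. By Jensen's inequality $G_n\le\mathbb E_QO_n$, so it can be bounded by shuffling the model's own samples.

**Theorem 2.4 (Robust extension).** *Suppose that $\sum_j\gamma_{2^j}<\infty$. Then the empirical measure of the rollout almost surely converges weakly to a random probability measure $\Theta=\rho(dx)\Theta(dy\mid x)$. The process which draws its outputs independently from $\Theta(\cdot\mid x)$ satisfies, for every $k$,*
$$H\big(Q_k,\mathbb E\Theta^{\otimes k}\big)\le\sqrt{2k}\sum_{j\ge0}\gamma_{2^jk}<\infty.$$

Thus approximate consistency under permutation implies approximate consistency under marginalisation. The hypothesis allows a gap as large as $G_n=n/\log^3n$. It also yields an exact threshold for accuracy on the model's own samples.

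**Corollary 2.5 (Threshold for convergence).** *For a non-increasing positive sequence $(\varepsilon_t)$, the following are equivalent.*

*(i) $\sum_t\varepsilon_t/t<\infty$.*

*(ii) For every data process and every model with $\mathbb E_Q\,\mathrm{KL}(F_{t-1}\|p(\cdot\mid Z_{1:t-1}))\le\varepsilon_t^2$ for all $t$, the empirical measure of the rollout almost surely converges weakly to a probability measure.*

Both results are proved in Appendix C. For comparison, arguing through $\mathrm{KL}(Q\|P)<\infty$ would require $\sum_t\varepsilon_t^2<\infty$.

## 3 Connections to Other Work

Procedure 2.1 builds on the smooth-sample and auxiliary-data procedures of Bruinsma et al. (2023). These are instances of predictive resampling (Fong et al., 2023), which Lee et al. (2023) use to design a neural process. Battiston and Cappello (2026) prove that predictive distributions converge when their departures from the martingale property are summable. Fortini et al. (2026) allow these departures to cancel. Such conditions concern the drift between successive predictions. Theorem 2.2 needs only the training loss. Theorem 2.4 uses the KL gap and concerns the empirical measure.

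Mlodozeniec et al. (2024) and Mortimer et al. (2026) use the dependence of the likelihood on the order as a diagnostic. We use it as a stopping rule with a guarantee. Young (2026) bounds a different quantity, the conditioning consistency gap, for CNPs with bounded encoders and Lipschitz decoders.

Conditioning on $n$ random points makes $k$ further points nearly independent, with error $k\sqrt{c/n}$. This is the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012), and our bound on the staleness score uses its telescoping argument. Combining the lemma with $\mathrm{TV}(P_n,Q_n)\le\sqrt n\,\varepsilon$ and optimising over $n$ gives an error of order $\sqrt{k\varepsilon}$ for bounded $c$. We know of no better earlier guarantee from the training loss alone. Theorem 2.2 squares it, up to logarithms.

Our proof also uses a telescoping sum over dyadic levels, as in multilevel Monte Carlo (Giles, 2008), and a variance-sensitive Hellinger change of measure, as in Foster et al. (2024). The entropy inequality behind Theorem 2.4 is the uniform case of a result of Cryan et al. (2021). We include a short proof of it.

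## 4 The Smooth Samples of the Ideal CNP

Let $y=f(x)+e$ with $f\sim\mu$ and independent centred noise of variance $\sigma^2$. Let $m_t$ and $v_t$ be the mean and variance functions of the posterior $\mu_t$ given $z_{1:t}$. The *ideal CNP* predicts $\mathcal N(m_t(x),\sigma^2+v_t(x))$.

Bruinsma et al. (2023) take $m_n$, computed from a rollout, as a smooth sample. They prove that $m_n$ converges when the observations come from the true process. In the procedure, however, the observations come from the Gaussian model. We prove convergence under that law.

**Theorem 4.1 (Convergence of smooth samples).** *Let $\rho$ be uniform on $[0,1]^d$ and let the noise be Gaussian with $\sigma>0$. For $s\in(0,1]$ and $B>0$, let $\mu$ be any prior on*
$$\mathcal H=\{f:\|f\|_\infty\le B,\ |f(x)-f(x')|\le B|x-x'|^s\}.$$
*Under the rollout of the ideal CNP, $m_n$ almost surely converges uniformly to a random function $f_\infty$ in the support of $\mu$, and*
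$$\|m_n-f_\infty\|_{L^2}=O\big(n^{-s/(2s+d)}\big).$$

The proof is in Appendix D. The result holds for every positive Hölder exponent and every noise level, and the rate is the usual minimax regression rate. The limit is a stochastic process, although its law need not be $\mu$.

The convergence result of Bruinsma et al. allows any centred noise of finite variance. That generality does not carry over to the rollout.

**Proposition 4.2 (Divergence under skewed noise).** *There are a square-integrable random constant function $f$ and centred noise of finite variance such that, under the rollout of the ideal CNP, almost surely*
$$m_n/\log n\to e^{\pi^2/12-\gamma_{\mathrm E}}-1\approx0.278,$$
*where $\gamma_{\mathrm E}$ is Euler's constant.*

The proof is in Appendix E. Bias in long rollouts can therefore persist even with unlimited data and capacity.

## 5 Limitations and Conclusion

A CNP trained only on marginals can be deployed as a consistent, dependent, non-Gaussian process, with error at random targets controlled by its training loss.

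The guarantee averages over i.i.d. targets and does not cover every fixed target set. Consistency here means consistency across target sets for a fixed observed context. The likelihood (2) is a mixture and must be estimated by Monte Carlo. The constant in Theorem 2.2 is large, and we have not tested the procedure experimentally.

We do not know whether the logarithmic factor is needed. We also leave open whether an efficient procedure that is not of the form (2) can improve $k\varepsilon$ to $\sqrt k\,\varepsilon$.

## A Proof of Theorem 2.2

**Additional notation.** Let $\mathbb P$ and $\mathbb Q$ be the joint laws of $Z_{1:N}$ and the permutations $(\sigma_n)$ when $Z_{1:N}\sim P_N$ and $Z_{1:N}\sim Q_N$ respectively. The scores and $R$ are defined under both laws. Put $g_n=\Lambda N/n$. All levels $n$ and $m$ below are dyadic.

We first record a tail estimate.

**Lemma A.1.** *Let $r$ be a measure with $\int e^{\theta\xi}\,dr\le e^{\theta^2s^2/2}$ for all real $\theta$. Let $\mu\le e^gr$ be a measure of mass at most $u$, where $g\ge\max(1,1/u)$. Then $\int|\xi|\,d\mu\le3us\sqrt g$.*

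*Proof.* Chernoff's bound gives $r(|\xi|>x)\le2e^{-x^2/2s^2}$. For $b=2s\sqrt g$,
$$\int|\xi|\,d\mu\le ub+2e^g\int_b^\infty e^{-x^2/2s^2}dx\le2us\sqrt g+\frac{se^{-g}}{\sqrt g}.$$
Finally, $e^{-g}\le1/g\le u$ and $g\ge1$. ∎

**Step 1: Stale rollouts.** Fix $k\le n$. For $a\in\{0,\dots,k-1\}$, let $t(i,a)$ be the integer in $[i-k,i-1]$ congruent to $a$ modulo $k$. Define
$$r^a=\prod_{i=1}^nF_{t(i,a)^+}(z_i),\qquad r_{k,n}=\prod_{a=0}^{k-1}(r^a)^{1/k}.$$
Each $r^a$ is a probability density. Under $r^a$, if $0\le t\le n-k$ and $t\equiv a$, the points $Z_{t+1},\dots,Z_{t+k}$ are conditionally i.i.d. from $F_t$ given the past. Hölder's inequality gives $\int r_{k,n}\le1$. As $a$ varies, $t(i,a)$ takes each of the values $i-1,\dots,i-k$ once. Hence $S_{k,n}=\log(q_n/r_{k,n})$. In particular $S_{1,n}=0$.

**Step 2: Early stopping is rare.** Let $p$ and $q$ be probability densities, and let $r\ge0$ have integral at most one. Since $\log^+u\le u/e$,
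$$\mathbb E_p\log^+\frac qr\le\mathbb E_p\log^+\frac qp+\mathbb E_p\log\frac pr+\mathbb E_p\log^+\frac rp\le\mathbb E_p\log\frac pr+1.\tag{3}$$
Take $r$ to be $q_n$ with its arguments permuted by $\sigma_n$. Since $P_n$ is exchangeable, (1) and (3) give $\mathbb E_{\mathbb P}O_n^+\le2$.

Let $\iota_t=I(Z_{t+1};Z_{1:t})$. Then $\iota_0=0$, and $0\le\iota_t\le c$ by data processing. For $t<i$, exchangeability gives
$$\mathbb E_P\log\frac{p(Z_i\mid Z_{1:i-1})}{F_t(Z_i)}=\iota_{i-1}-\iota_t+\delta_t.$$
Fix $l\le k$, put $t=(i-l)^+$, and sum over $i\le n$. The terms in $\iota$ telescope to at most $(l-1)c$. The terms in $\delta$ sum to at most $(l-1)\delta_0+\sum_{t<n}\delta_t\le2$ by (1). Averaging over $l$ and applying (3) gives $\mathbb E_{\mathbb P}S_{k,n}^+\le kc/2+3$.

Thus $W_n$ is a sum of at most $L$ terms, each with mean at most $2(1+c)$. By Markov's inequality, $\mathbb P(W_n>g_n)\le n/N$. The event $E=\{R<n\}$ depends only on $Z_{1:n}$ and the permutations, so $\sqrt{\mathbb Q(E)}\le\sqrt{\mathbb P(E)}+H(P_n,Q_n)$. A union bound and (1) now give
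$$\mathbb P(R<n)\le\frac{2n}N,\qquad\mathbb Q(R<n)\le\frac{6n}N,\qquad\mathbb Q(R=n)\le\frac{12n}N.\tag{4}$$
The last bound follows from the second when $n<N$, and is trivial when $n=N$.

**Step 3: Predictions agree with the accepted rollout.** Fix a dyadic $k\le N$ and a measurable $\phi:(\mathcal X\times\mathcal Y)^k\to[0,1]$. Put $\Delta=k\sqrt{\Lambda/N}$ and define
$$V_n=\frac1n\sum_{t=0}^{n-1}\int\phi\,dF_t^{\otimes k},\qquad A_n=\frac1n\sum_{t=0}^{n-1}\phi(Z_{t+1},\dots,Z_{t+k}).$$
Here $A_n$ is defined for $n\ge k$, with indices taken modulo $n$. By construction, $\int\phi\,d\hat P_k=\mathbb E_{\mathbb Q}V_R$.

For $n\ge k$, let
$$\xi=\frac1n\sum_{t=0}^{n-k}\Big(\phi(Z_{t+1},\dots,Z_{t+k})-\int\phi\,dF_t^{\otimes k}\Big).$$
Then $|A_n-V_n|\le|\xi|+k/n$. Write $\xi=\sum_a\xi_a$, where $\xi_a$ collects the $n_a$ terms with $t\equiv a$ modulo $k$. Under $r^a$, these terms are martingale differences with conditional range at most $1/n$. Hölder's inequality and Hoeffding's lemma give
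$$\int e^{\theta\xi}r_{k,n}\le\prod_a\Big(\int e^{k\theta\xi_a}r^a\Big)^{1/k}\le\prod_a\exp\Big(\frac{n_ak\theta^2}{8n^2}\Big)\le\exp\Big(\frac{k\theta^2}{8n}\Big).$$

On $\{R=n\}$, level $n$ passes, so $q_n\le e^{kg_n}r_{k,n}$. Apply Lemma A.1 to the measure $\mathbb Q(Z_{1:n}\in\cdot\,,R=n)$ with $s^2=k/(4n)$, $g=kg_n$ and $u=12n/N$. This yields
$$\mathbb E_{\mathbb Q}\big[\mathbf 1_{R=n}|A_n-V_n|\big]\le18\Delta+\frac{12k}N\le30\Delta.\tag{5}$$

**Step 4: An accepted doubling adds little bias.** Let $2k\le m\le N$, and now put $\xi=A_m-A_{m/2}$.

Fix $m$ points and arrange them in a uniformly random order. Every window of length $k$ has the same law, so $\xi$ has mean zero. Swapping two points changes $\xi$ by at most $2k/m+4k/m=6k/m$. Reveal the order one position at a time, as in Maurey (1979). The completions of any two choices for the next position can be matched by a swap, so each martingale increment has conditional range at most $6k/m$. By Hoeffding's lemma, under *every* exchangeable law,
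$$\mathbb E\xi=0,\qquad\mathbb Ee^{\theta\xi}\le e^{\theta^2s^2/2},\qquad\mathbb E\xi^2\le s^2,\qquad\text{where }s=3k/\sqrt m.\tag{6}$$

Consider the following functions of $z_{1:m}$ and the permutations, with the uniform law as reference measure on the permutations:
$$q'=q_m\mathbf 1_{R\ge m},\qquad\mu=\big(\sqrt{q'}-\sqrt{p_m}\big)^2,\qquad r=\tfrac12\big(p_m(z)+q_m(z_{\sigma_m(1)},\dots,z_{\sigma_m(m)})\big).$$
The $z$-marginal of $r$ is $\frac12(P_m+\bar Q_m)$, which is exchangeable. So (6) holds under $r$. The order check at level $m$ gives
$$\mu\le q'+p_m\le2e^{g_m}r\le e^{2g_m}r.$$
By (1) and (4), $\int\mu\le H^2(P_m,Q_m)+\mathbb P(R<m)\le3m/N$.

Now write $q'=p_m+2\sqrt{p_m}(\sqrt{q'}-\sqrt{p_m})+\mu$ and integrate against $\xi$. The first term vanishes by (6). We apply Cauchy–Schwarz to the second and Lemma A.1 to the third:
$$\big|\mathbb E_{\mathbb Q}[\mathbf 1_{R\ge m}(A_m-A_{m/2})]\big|\le2s\sqrt{\frac{3m}N}+\frac{9m}Ns\sqrt{2g_m}\le50\Delta.\tag{7}$$

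**Step 5: Summing over levels.** We have the identity
$$V_R=A_k+\mathbf 1_{R<k}(V_R-A_k)+\sum_{k\le n\le N}\mathbf 1_{R=n}(V_n-A_n)+\sum_{2k\le m\le N}\mathbf 1_{R\ge m}(A_m-A_{m/2}).$$
Exchangeability gives $\mathbb E_PA_k=\int\phi\,dP_k$, and (1) gives $\mathrm{TV}(P_k,Q_k)\le\sqrt{k/N}$. Together with (4), (5) and (7),
$$\Big|\int\phi\,d\hat P_k-\int\phi\,dP_k\Big|\le\sqrt{\frac kN}+\frac{6k}N+80L\Delta\le87L\Delta.$$
Taking the supremum over $\phi$ bounds $\mathrm{err}_k$ for dyadic $k\le N$. By consistency, $\mathrm{err}_k$ is non-decreasing in $k$. Any other $k\le N$ can therefore be rounded up to a dyadic integer at the cost of a factor of two, and $174\sqrt2<250$. For $k>N$ the stated bound exceeds one. ∎

## B Proof of Proposition 2.3

**Part (a).** Let the model always predict $\mathcal N(0,1)$. Let the outputs be i.i.d. $\mathcal N(\sqrt2\varepsilon,1)$ under one process and i.i.d. $\mathcal N(-\sqrt2\varepsilon,1)$ under another. In both cases $\delta_t=\varepsilon^2$ and $I(F^*;Z_1)=0$.

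The procedure gives the same output in both cases, while the two laws $P_k$ are at distance $2\Phi(\sqrt{2k}\,\varepsilon)-1$. Here $\Phi$ is the standard normal distribution function. So one error is at least $\Phi(\sqrt{2k}\,\varepsilon)-\frac12$. The bound follows from concavity and $\Phi(\sqrt2)>0.9$.

**A Gaussian process for parts (b) and (c).** Let $\mathcal X$ be a single point and let $M\ge16$. Put $y_i=w+e_i\in\mathbb R^M$, with independent $w\sim\mathcal N(0,I/M)$ and $e_i\sim\mathcal N(0,I)$. Then $I(F^*;Z_1)=\frac M2\log(1+1/M)\le\frac12$. With $b_t=1/(M+t)$, the true predictive is
$$\mathcal N(m_t,(1+b_t)I),\qquad m_t=b_t\sum_{i\le t}y_i\sim\mathcal N\big(0,(1/M-b_t)I\big).$$
For $k$ targets let $Y=k^{-1/2}\sum_{i\le k}y_i$. Under $P_k$ we have $|Y|^2\sim(1+k/M)\chi^2_M$.

Let $h_\nu$ be the density of $\chi^2_\nu$. Stirling's formula and the inequality $\log(1-v)+v\ge-v^2$ on $[0,\frac12]$ give
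$$h_M(M)\ge\frac1{4\sqrt M},\qquad h_M(u)\ge0.6\,h_M(M)\quad\text{for }M-\sqrt M\le u\le M.\tag{8}$$

**Part (b).** Take $M=16N$. Let the model predict $\mathcal N(\tilde m_t,I)$, where $\tilde m_t$ is the projection of $m_t$ onto the ball of radius $\frac12$ about the origin. For $t<N$ we have $\mathbb E|m_t|\le\frac12$. The Gaussian Poincaré inequality then gives $\mathbb E|m_t-\tilde m_t|^2\le\operatorname{Var}|m_t|\le t/M^2$. Hence
$$\delta_t=\tfrac M2\big(b_t-\log(1+b_t)\big)+\tfrac12\mathbb E|m_t-\tilde m_t|^2\le\frac1{4M}+\frac t{2M^2}\le\varepsilon^2,$$
so (1) holds.

Let $k\le\sqrt M$. The interval $(M/(1+k/M),M]$ has length between $0.8k$ and $k$. By (8),
$$P_k(|Y|^2>M)\ge\Pr(\chi^2_M>M)+0.48\,k\,h_M(M).$$

If the targets are i.i.d. from any prediction of the model, then $|Y|^2$ is noncentral chi-squared. It has the law of $\chi^2_{M+2J}$, where $J$ is Poisson with mean at most $k/8$. We use the identities
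$$\Pr(\chi^2_{\nu+2}>u)-\Pr(\chi^2_\nu>u)=2h_{\nu+2}(u),\qquad h_{\nu+2}(u)=\frac u\nu h_\nu(u).$$
The second shows that $h_{M+2j}(M)\le h_M(M)$ for all $j\ge0$. So every mixture of predictions satisfies
$$\hat P_k(|Y|^2>M)\le\Pr(\chi^2_M>M)+0.25\,k\,h_M(M).$$
Therefore $\mathrm{err}_k\ge0.23\,k/(4\sqrt M)\ge k\varepsilon/80$. Larger $k$ are covered by monotonicity of $\mathrm{err}_k$.

**Part (c).** Take $M=16\lceil\varepsilon^{-4/3}\rceil$, and add to $\mathcal Y$ a symbol $\bot$ which never occurs in the data. If the context contains $\bot$, the model predicts $\bot$. Otherwise it uses the true predictive with probability $e^{-\varepsilon^2}$, and predicts $\bot$ with the remaining probability. Then $\delta_t=\varepsilon^2$ for all $t$.

If $\Pr(T>M)\ge\frac12$, the targets equal $\bot$ with probability at least $\frac12(1-e^{-M\varepsilon^2})\ge\varepsilon^{2/3}/4$.

Otherwise $\Pr(T\le M)\ge\frac12$. Given $T=t$ and that no $\bot$ occurs, two targets have $|Y|^2\sim(1+2/M-b_t)\chi^2_M$. Consider the event that no target is $\bot$ and $|Y|^2>M$. For every $t$, its probability is at most its probability under $P_2$. For $t\le M$, the shortfall is at least
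$$\Pr\Big(\frac M{1+2/M}<\chi^2_M\le\frac M{1+3/(2M)}\Big)\ge\frac{0.06}{\sqrt M}.$$
This follows from (8), since the interval has length at least $0.4$. As $M\le32\varepsilon^{-4/3}$, we obtain $\mathrm{err}_2\ge0.03/\sqrt M\ge\varepsilon^{2/3}/200$. ∎

## C Proofs of Theorem 2.4 and Corollary 2.5

For every exchangeable law $E$ we have $\mathrm{KL}(Q_n\|E)=G_n+\mathrm{KL}(\bar Q_n\|E)$, because $d\bar Q_n/dE$ is symmetric (see Mortimer et al., 2026). Taking $E=P_n$ gives $G_n\le\mathrm{KL}(Q_n\|P_n)$. Taking $E$ to be a marginal of $\bar Q_m$ shows that $G_n\le G_m$ for $n\le m$.

Let $\nu_{k,n}$ be the law of the first $k$ coordinates under $\bar Q_n$.

**Lemma C.1.** *For $k\le n\le m$, we have $\mathrm{KL}(\nu_{k,n}\|\nu_{k,m})\le\frac knG_m$.*

*Proof.* Let $I_1,\dots,I_n$ be exchangeable, distinct elements of $\{1,\dots,m\}$. Let $d_j$ be the expected divergence of the law of $I_j$ given $I_{<j}$ from the uniform law on the $m'=m-j+1$ unused elements. Exchangeability gives
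$$d_{j+1}-d_j=\log(1-1/m')+I(I_j;I_{j+1}\mid I_{<j}).$$
Given $I_{<j}$, the two indices always differ. Two independent copies of $I_j$ differ with probability at most $1-1/m'$. By data processing, the mutual information is at least $-\log(1-1/m')$. So $d_j$ is non-decreasing. By the chain rule, the divergence of $I_{1:k}$ from uniform is at most $k/n$ times that of $I_{1:n}$.

Now draw $Z\sim Q_m$ and an independent uniform permutation $\sigma$, and set $\tilde Z_{\sigma(i)}=Z_i$. The expected divergence of the law of $\sigma$ given $\tilde Z$ from uniform is $G_m$. Let $I_{1:n}$ list $\sigma(1),\dots,\sigma(n)$ in an independent random order. Apply the first paragraph conditionally on $\tilde Z$: the expected divergence of $I_{1:k}$ from uniform is at most $kG_m/n$.

Reading $\tilde Z$ at $I_{1:k}$ gives the law $\nu_{k,n}$. Reading it at uniform distinct indices gives $\nu_{k,m}$. Data processing completes the proof. ∎

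*Proof of Theorem 2.4.* For measurable $\phi$ with values in $[0,1]$, let $\bar\phi_n=\frac1n\sum_{i\le n}\phi(Z_i)$. For dyadic $m\ge2$, let $D_m=\max_{m/2\le n\le m}|\bar\phi_n-\bar\phi_m|$.

Under $\bar Q_m$, the bound of Hoeffding (1963) for sampling without replacement gives $\mathbb Ee^{\theta(\bar\phi_n-\bar\phi_m)}\le e^{\theta^2/8n}$. Hence $\mathbb Ee^{\theta D_m}\le2m\,e^{\theta^2/4m}$. By the Donsker–Varadhan inequality,
$$\mathbb E_QD_m\le\inf_{\theta>0}\Big(\frac{G_m+\log2m}\theta+\frac\theta{4m}\Big)=\sqrt{\frac{G_m+\log2m}m}.$$
This is summable over dyadic $m$, so $\bar\phi_n$ converges almost surely.

We now use a result of Berti et al. (2006). If random probability measures on a Polish space have almost surely convergent integrals against each bounded continuous function, then they almost surely converge weakly to a random probability measure. Call the limit $\Theta$. Its input marginal is $\rho$ by the law of large numbers.

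By the triangle inequality and Lemma C.1,
$$H(Q_k,\nu_{k,2^Jk})\le\sqrt{G_k}+\sum_{j=1}^J\sqrt{2^{1-j}G_{2^jk}}\le\sqrt{2k}\sum_{j=0}^J\gamma_{2^jk}.$$
The series converges because $G_n$ is non-decreasing. The same bounds show that $\nu_{k,2^Jk}$ is Cauchy in $H$.

The law $\nu_{k,n}$ is within $k^2/n$ in total variation of the law obtained by sampling $k$ points with replacement from $Z_{1:n}$. The latter converges weakly to $\mathbb E\Theta^{\otimes k}$, which is therefore the limit in $H$. ∎

*Proof of Corollary 2.5.* Assume (i). Since $G_n\le\mathrm{KL}(Q_n\|P_n)\le\sum_{t\le n}\varepsilon_t^2$, we have $\gamma_{2^j}\le\sum_{l\le j}2^{(l-j)/2}\varepsilon_{2^l}$. By Cauchy condensation, $\sum_l\varepsilon_{2^l}<\infty$. So $\sum_j\gamma_{2^j}<\infty$, and Theorem 2.4 applies.

Conversely, suppose that (i) fails. Let $y_t=w+e_t$ with all variables independent standard normal. The true predictive for $y_t$ is $\mathcal N(m_{t-1},1+1/t)$, where $m_0=0$ and
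$$m_t=m_{t-1}+\frac{y_t-m_{t-1}}{t+1}.$$
Let the model add $\varepsilon_t$ to the predictive mean. Its divergence from the truth is then at most $\varepsilon_t^2$.

Under the rollout, $m_t$ equals $\sum_{i\le t}\varepsilon_i/(i+1)$ plus an $L^2$-bounded martingale. So $m_t\to\infty$ almost surely. For every $K$, the conditional probability of $y_t\le K$ tends to zero. By the martingale law of large numbers, so does its empirical frequency. The empirical measures are therefore not tight. ∎

## D Proof of Theorem 4.1

Rescale so that $\sigma=1$. Constants depend only on $B$, $s$ and $d$, and in particular not on $\mu$. Write $\|\cdot\|$ for the $L^2$ norm, and put
$$\eta_n=n^{-s/(2s+d)},\qquad r_j=\eta_{2^j}^2,\qquad a=\min\Big\{\frac s{s+d},\frac d{4s}\Big\}.$$
For laws $\alpha,\beta$ and an event $E$, data processing gives
$$\alpha(E)\log\frac1{\beta(E)}\le\mathrm{KL}(\alpha\|\beta)+\log2.\tag{9}$$

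**Step 1: The error of one Gaussian step.** Fix a context and an input. Let $X=f(x)-m_t(x)$ under the posterior, and let $v=v_t(x)$. Let $p$ be the density of $X$ plus noise, $q$ that of $\mathcal N(0,1+v)$, and $\varphi$ that of $\mathcal N(0,1)$.

Jensen's inequality gives $p\ge e^{-v/2}\varphi$. Hence $\mathrm{KL}(q\|p)\le v$, which is at most $2v^2$ when $v\ge\frac12$. When $v<\frac12$, let $X'$ be an independent copy of $X$. Then
$$\int\frac{(q-\varphi)^2}\varphi=(1-v^2)^{-1/2}-1\le v^2,\qquad\int\frac{(p-\varphi)^2}\varphi=\mathbb Ee^{XX'}-1\le\tfrac12e^{4B^2}v^2.$$
So $\mathrm{KL}(q\|p)\le\int(q-p)^2/p\le Cv^2$ in this case too.

The function $v_t$ is $s$-Hölder with constant $4B^2$. Integrating near its maximum gives $\|v_t\|_\infty\le C(\int v_t)^{s/(s+d)}$. Since $\int v_t\le B^2$, we conclude that for every context,
$$\mathrm{KL}\big(F_t\,\|\,p(\cdot\mid z_{1:t})\big)\le C\int v_t^2\le C\Big(\int v_t\Big)^{1+a}.\tag{10}$$

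**Step 2: Contraction on real data.** Divide the cube into $M=\lceil n^{1/(2s+d)}\rceil^d$ equal cells, so that $M\le2^dn\eta_n^2$. Let $\hat f_n$ be the average output on cells containing at least $n/(2M)$ inputs, and zero on the remaining $b$ cells. Then
$$\|\hat f_n-f\|^2\le C\eta_n^2+4\chi^2/n+B^2b/M.$$
Given the inputs, $\chi^2$ is chi-squared with at most $M$ degrees of freedom. Chernoff's bounds and a union bound over sets of cells give
$$P(\chi^2>Kn\eta_n^2)\le2^{M/2}e^{-Kn\eta_n^2/4},\qquad P(b\ge KM\eta_n^2)\le2^Me^{-Kn\eta_n^2/8}.$$
Taking $K$ large, we get $P(\|\hat f_n-f\|>C\eta_n)\le e^{-n\eta_n^2}$.

This probability is also the expected posterior mass outside the ball of radius $C\eta_n$ about $\hat f_n$. By Markov's inequality, $\int\|f'-f\|^2\mu_n(df')\le C'\eta_n^2$ except with probability $(1+\eta_n^{-2})e^{-n\eta_n^2}$.

Let $E_j$ be the event that
$$\int\|f'-m_{2^j}\|^2\mu_n(df')\le C_1r_j\qquad\text{for all }2^j\le n\le2^{j+1}.\tag{11}$$
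This event depends only on the first $2^{j+1}$ observations. For suitable constants $C_1$ and $J_0$, a union bound gives $P(E_j^c)\le\exp(-2^jr_j/2)$ for all $j\ge J_0$.

**Step 3: Contraction on the rollout, with positive probability.** Fix $J\ge J_0$. Let $Q'$ use the true predictive for the first $2^J$ steps and the ideal CNP afterwards. Let $Q''$ do the same, but return permanently to the true predictive as soon as an inequality in (11) fails for some $j\ge J$.

Whenever $Q''$ uses the CNP at a context size $t\in[2^l,2^{l+1})$, we have $\int v_t\le C_1r_l$. By (10) and the chain rule,
$$\mathrm{KL}(Q''_{2^{j+1}}\|P_{2^{j+1}})\le C\sum_{l\le j}2^lr_l^{1+a}\le C2^jr_j^{1+a}.$$
The terms grow geometrically because $2s(1+a)<2s+d$. Now (9) gives
$$Q''(E_j^c)\le C\big(r_j^a+(2^jr_j)^{-1}\big),$$
which is summable in $j$. We can therefore choose $J$, independently of $\mu$, so that $E=\bigcap_{j\ge J}E_j$ has $Q''(E)\ge\frac12$.

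The laws $Q'$ and $Q''$ agree until the first failure, so $Q'(E)\ge\frac12$. Each true predictive has entropy at least that of the noise. Hence
$$\mathrm{KL}(Q'\|Q)=\mathrm{KL}(P_{2^J}\|Q_{2^J})\le2^{J-1}\log(1+B^2).$$
By (9), $Q(E)\ge c_0$ for a constant $c_0>0$ that does not depend on $\mu$.

**Step 4: From positive probability to probability one.** Let $A$ be the event that $\int\|f'-f_\infty\|^2\mu_n(df')=O(\eta_n^2)$ for some $f_\infty\in L^2$. On $E$ we have $\|m_{2^{j+1}}-m_{2^j}\|^2\le C_1r_j$ for $j\ge J$. Summing a geometric series shows that $E\subseteq A$.

Given $Z_{1:t}$, the rest of the rollout is a rollout of the ideal CNP for the prior $\mu_t$. This prior is again supported on $\mathcal H$, and $A$ is unaffected by a finite shift in time. So $Q(A\mid Z_{1:t})\ge c_0$ for every $t$. By Lévy's zero–one law these conditional probabilities converge to $\mathbf 1_A$. Therefore $Q(A)=1$.

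On $A$, Jensen's inequality gives the stated rate. Each $\mu_n$ is carried by the support of $\mu$, which is compact, so $f_\infty$ belongs to that support. Finally, $\mathcal H$ is convex and compact in the uniform norm. Thus $m_n\in\mathcal H$, and convergence in $L^2$ implies uniform convergence. ∎

## E Proof of Proposition 4.2

Let $\lambda,U_1,U_2,\dots$ be independent standard exponential variables. Put $f\equiv-\log\lambda-\gamma_{\mathrm E}$ and $e_i=\log U_i+\gamma_{\mathrm E}$. Both are centred, with variance $\pi^2/6$.

Since $\exp(y_i)=U_i/\lambda$, the posterior of $\lambda$ is a gamma distribution with shape $n+1$ and rate $s_n=1+\sum_{i\le n}\exp(y_i)$. With $\psi$ the digamma function, the predictive mean and variance are
$$m_n=\log s_n-\psi(n+1)-\gamma_{\mathrm E},\qquad\tau_n^2=\pi^2/6+\psi'(n+1).$$
Under the rollout, $y_{n+1}=m_n+\tau_n\xi_n$ with independent standard normal $\xi_n$. Hence
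$$\log s_{n+1}-\log s_n=\log\big(1+\exp(-\psi(n+1)-\gamma_{\mathrm E}+\tau_n\xi_n)\big).$$

These increments are independent. Since $\psi(n+1)=\log n+O(1/n)$ and $\psi'(n+1)=O(1/n)$, their means are $\kappa/n+O(n^{-2})$, where $\kappa=\exp(\pi^2/12-\gamma_{\mathrm E})$. Their variances are $O(n^{-2})$, so the centred increments have an almost surely convergent sum. Therefore $m_n=(\kappa-1)\log n+O(1)$ almost surely. ∎
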